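# The approximability of maximum k-level uncapacitated facility location with fixed links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization version of the $k$-level uncapacitated facility location problem, with the usual shifted objective. Suppose that goods travel along given links between consecutive levels, and that the profit from a client depends only on the facility that delivers to it. We show that the best performance guarantee attainable in randomized polynomial time is then $\frac12+2^{-\Theta(\sqrt{\log k})}$ as $k\to\infty$, unless NP = RP. The algorithm rounds the flow relaxation and is polynomial also in $k$. For arbitrary profits and every fixed $k$, including $k=2$, we give a second algorithm whose guarantee is optimal up to any $\varepsilon>0$ under the Unique Games Conjecture.

**Key words:** facility location, approximation algorithms, randomized rounding, hardness of approximation, directed Steiner tree

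**AMS Subject Classifications:** 68W25, 68W20, 68Q17, 90B80

## 1 Introduction

An instance of the $k$-level uncapacitated facility location problem ($k$-level UFLP) has a set $D$ of clients and a set $F$ of facilities, partitioned into levels $F_1,\dots,F_k$. Opening $v\in F$ costs $f_v\ge0$. A *route* consists of one facility from each level, and serving client $d$ along route $P$ yields a profit $c_{Pd}$. We look for a set $S\subseteq F$ that meets every level and maximizes

$$C(S)=\sum_{d\in D}\max_{P\subseteq S}c_{Pd}-f(S).$$

Since $C$ can be negative, solutions are measured from the reference value $C_R=\sum_d\min_Pc_{Pd}-f(F)$. Put $V(S)=C(S)-C_R$. A polynomial time algorithm has *performance guarantee* $\rho$ if its output satisfies $\mathbb E\,V(S)\ge\rho\max V$. Logarithms written $\log$ are binary.

For one level, Cornuéjols, Fisher and Nemhauser [6] obtained the guarantee $1-1/e$, and Ageev and Sviridenko [2] obtained $0.828$. Bumb [5] reached $0.47$ for two levels through a satisfiability problem, and Zhang and Ye [18] reached $1/2$ for every $k$. To our knowledge, no better guarantee has been published for any $k\ge2$. The questions left open are whether $1/2$ can be beaten, and how the answer depends on the number of levels.

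Our main result answers them for the *linked* $k$-level UFLP. Here we are given directed links from each level to the next, and profits $c_{vd}\ge0$ for $v\in F_k$. A route that follows links and ends in $v$ is called *linked* and has $c_{Pd}=c_{vd}$. Every other route has profit $0$. Each level also contains an idle facility without cost, links or profit, so clients may remain unserved. Idle facilities are always open and will be ignored.

Call a facility *active* if it is the end of a path of open facilities that starts in $F_1$. With $\max\emptyset=0$, the objective of the linked problem is

$$V(S)=\sum_{d\in D}\max\{c_{vd}:v\in F_k\text{ active}\}+f(F\setminus S).\tag{1}$$

The better of opening everything and opening nothing achieves $1/2$. We prove that, for large $k$, the guarantee

$$\tfrac12+2^{\,1-\frac13\sqrt{\log k}}$$

is NP-hard to achieve (Theorem 1). We also give a randomized algorithm that beats $1/2$ for every $k\ge 2$, with guarantee

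$$\tfrac12+2^{-(3+o(1))\sqrt{\log k}}$$

(Theorem 2). So the constant of Zhang and Ye is the best one valid for all $k$, unless P = NP. In the linked problem, however, the possible gain over $1/2$ decreases more slowly than any power of $k$. We do not determine the constant in the exponent.

The difficulty for an algorithm is that closing a facility can disconnect others many levels later. On a long chain, independent closings must have rate about $1/k$. In a well connected network, that rate saves almost nothing. Our rounding finds the right rate by simulation. It keeps several runs, and it stops closing a facility once enough runs have already lost access to it. This rule is applied on $\sqrt{\log k}$ nested scales of length. The hard instances are nested in the same way.

The linked problem is a prize-collecting directed Steiner tree problem, but the known tools for that problem do not give these bounds. Rounding on the tree of paths [8, 17] loses a factor proportional to the depth. For cost minimization the flow relaxation has an unbounded gap already at constant depth [19]. The hardness results of [9] and of recent work such as [4] compare the cost of a tree with the optimal cost, whereas we need instances that force almost the entire network to be bought. Composing a covering problem along a tree, as we do, goes back to Halperin and Krauthgamer [9].

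In the last section we return to arbitrary profits. For every fixed $k$ we give an algorithm whose guarantee cannot be improved by more than an arbitrarily small $\varepsilon$ (Theorem 3). This covers the problem of [5], although it does not give the numerical value of the guarantee. The optimality statement of Theorem 3 is the only one that uses the Unique Games Conjecture [11], a proof of which is given in the preprint [12].

## 2 A gap preserving reduction from LABEL COVER to the linked k-level UFLP

An instance of LABEL COVER is a bipartite graph with parts $U,W$, label sets $\Sigma_U,\Sigma_W$, and a map $\pi_{uw}:\Sigma_W\to\Sigma_U$ for each edge. A labeling $\ell$ satisfies the edge $uw$ if $\pi_{uw}(\ell(w))=\ell(u)$. For every $\sigma>0$ there are fixed label sets for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\sigma$ of the edges can be satisfied [3, 15].

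We first derive a covering problem. The test and its analysis follow Håstad [10]. We include the proof because we need this quantitative form.

**Lemma 1** *Fix a rational $\varepsilon\in(0,1)$. Given a finite set $H$ and a probability distribution $\nu$ on $H^4$ whose four marginals all equal $\mu$, it is NP-hard to distinguish the following cases, where $(h_1,\dots,h_4)\sim\nu$.*

- *Yes: there is a set $H^+\subseteq H$ with $\mu(H^+)=\frac12$ that contains some $h_l$ with probability at least $1-\varepsilon$.*
- *No: every $g:H\to[0,1]$ satisfies $\mathbb E\prod_{l=1}^4g(h_l)\ge(\mathbb E_\mu g)^4-\varepsilon$.*

### Proof

Take LABEL COVER with $\sigma=\varepsilon^3$ and let $H=W\times\mathbb F_2^{\Sigma_W}$. Choose $u\in U$ with probability proportional to its degree, and two independent random neighbours $w,w'$. Independently choose uniform vectors $x\in\mathbb F_2^{\Sigma_U}$ and $a,a'\in\mathbb F_2^{\Sigma_W}$, and vectors $e,e'\in\mathbb F_2^{\Sigma_W}$ whose entries are independently $1$ with probability $\varepsilon/2$. Let $\nu$ be the distribution of

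$$(w,a),\quad(w,\,a+x\circ\pi_{uw}+e),\quad(w',a'),\quad(w',\,a'+(x+\mathbf 1)\circ\pi_{uw'}+e').$$

Its marginals are equal.

If $\ell$ satisfies all edges, take $H^+=\{(w,a):a_{\ell(w)}=1\}$. The four relevant bits have sum $1+e_{\ell(w)}+e'_{\ell(w')}$. They therefore all vanish with probability at most $\varepsilon$.

Now suppose that no labeling satisfies more than a fraction $\varepsilon^3$ of the edges. Expand $g(w,\cdot)=\sum_{\alpha\subseteq\Sigma_W}\hat g_w(\alpha)\chi_\alpha$ in the Fourier basis. Let $\pi^*(\alpha)$ be the set of labels with an odd number of $\pi$-preimages in $\alpha$. Given $u$ and $x$, the expectation of $g(h_1)g(h_2)$ is

$$\psi_u(x)=\mathbb E_w\sum_\alpha\hat g_w(\alpha)^2(1-\varepsilon)^{|\alpha|}\chi_{\pi^*_{uw}(\alpha)}(x).$$

Hence

$$\mathbb E\prod_lg(h_l)=\mathbb E_{u,x}\,\psi_u(x)\psi_u(x+\mathbf 1)=\mathbb E_u\sum_\beta(-1)^{|\beta|}\hat\psi_u(\beta)^2 .$$

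Since $\hat\psi_u(\emptyset)\ge\mathbb E_w\hat g_w(\emptyset)^2$, Jensen's inequality shows that $\beta=\emptyset$ contributes at least $(\mathbb E_\mu g)^4$. The other terms contribute at least $-\Delta$, where

$$\Delta=\mathbb E_{u,w,w'}\sum_{\pi^*_{uw}(\alpha)=\pi^*_{uw'}(\alpha')\ne\emptyset}\hat g_w(\alpha)^2\,\hat g_{w'}(\alpha')^2\,(1-\varepsilon)^{|\alpha|+|\alpha'|}.$$

Label each $w$ by choosing a nonempty $\alpha$ with probability $\hat g_w(\alpha)^2$ and then a random element of $\alpha$. With the remaining probability use any label. Label each $u$ by making such a choice afresh for a random neighbour $w'$ and projecting it.

A pair $\alpha,\alpha'$ occurring in $\Delta$ leads to a satisfied edge with probability at least $1/(|\alpha||\alpha'|)$. Also $1/n\ge\varepsilon(1-\varepsilon)^n$ for $n\ge1$. So the expected fraction of satisfied edges is at least $\varepsilon^2\Delta$, and $\Delta\le\varepsilon$. ■

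We next build networks from $(H,\nu)$. A *unit* is a network of levels and links, with opening costs of total $1$ and with a probability distribution on subsets of its last level. These subsets are called *exits*. Given a set $S$ of open facilities, an exit is *dead* if it contains no active facility. Write

$$s(S)=\text{total cost of the inactive facilities},\qquad q(S)=\Pr(\text{a random exit is dead}).$$

Fix a positive integer $T$. We define units $G_i$ with $T^i$ levels. The unit $G_0$ is one facility, which also forms its only exit.

Given $G_{i-1}$, a *station* is the disjoint union of copies $G^h$ of $G_{i-1}$, one for each $h\in H$, with the costs in $G^h$ multiplied by $\mu(h)$. To draw an exit of a station, draw $(h_1,\dots,h_4)\sim\nu$, draw four independent exits of $G^{h_1},\dots,G^{h_4}$, and take their union.

The unit $G_i$ is a tree of stations with $T$ generations. A station in a generation $t<T$ has one child for each of its exits $X$. The child occupies the next $T^{i-1}$ levels, and every facility of $X$ is linked to every facility on the child's first level.

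A *random branch* starts at the root station, draws an exit, moves to the corresponding child, and so on. The exit drawn in generation $T$ is the random exit of $G_i$. Finally, the costs in each station are multiplied by $1/T$ times the probability that the random branch visits it.

For fixed $i$ and $T$ this construction takes polynomial time.

**Lemma 2** *Suppose that $T\varepsilon\le1$. In the Yes case, $G_i$ has a set $S$ with $f(S)=2^{-i}$ and $q(S)\le(2T)^i\varepsilon$. In the No case, every set $S$ in $G_i$ satisfies*

$$s(S)\le q(S)+i\gamma,\qquad\text{where }\gamma=(2/T)^{1/4}.$$

### Proof

Both claims hold for $G_0$, and we use induction on $i$. Call a station *supplied* if it is the root or if the exit leading to it is not dead. In a supplied station, each copy of $G_{i-1}$ has the same active facilities as it would have on its own. An unsupplied station and its descendants have no active facility.

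*Yes case.* In every station, open the set given by induction in the copies $G^h$ with $h\in H^+$. This costs $2^{-i}$. The exit of a supplied station is dead with probability at most $\varepsilon+(2T)^{i-1}\varepsilon$. Summing over the $T$ generations gives $q(S)\le(2T)^i\varepsilon$.

*No case.* Consider a supplied station. Let $q_h$ be the probability that the exit of its copy $G^h$ is dead, and put $z=\mathbb E_\mu q_h$. By induction, the inactive facilities make up a fraction at most $z+(i-1)\gamma$ of the cost of the station. By Lemma 1, its exit is dead with probability $\mathbb E\prod_lq_{h_l}\ge z^4-\varepsilon$.

Let $Z_t$ be the value $z$ of the $t$-th station on the random branch if that station is supplied, and $0$ otherwise. The $t$-th station is unsupplied with probability at most $q(S)$, so

$$s(S)\le q(S)+(i-1)\gamma+\frac1T\sum_{t=1}^T\mathbb E Z_t .$$

The events "the $t$-th station is supplied and its exit is dead" are pairwise disjoint. Therefore $\sum_t\mathbb EZ_t^4\le1+T\varepsilon\le2$. Jensen's inequality now gives $\frac1T\sum_t\mathbb EZ_t\le\gamma$. ■

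**Theorem 1** *For every fixed $k\ge2^{36}$, it is NP-hard to approximate the linked $k$-level UFLP within $\frac12+2^{\,1-\frac13\sqrt{\log k}}$. No randomized algorithm has this guarantee unless NP = RP.*

### Proof

Put

$$m=\left\lfloor\tfrac13\sqrt{\log k}\right\rfloor\ge2,\qquad x=2^{-m},\qquad T=2^{8m+1},\qquad\varepsilon=\tfrac x2(2T)^{-m}.$$

The unit $G_m$ has $T^m\le2^{9m^2}\le k$ levels. Bring the number of levels to $k$ by placing in front a chain of free facilities, the last of which is linked to the whole first level of $G_m$. For each exit $X$, create a client with profit $\Pr(X)$ at the facilities of $X$ and $0$ elsewhere.

Opening the chain costs nothing. With the chain open, (1) becomes $V(S)=1-q(S)+f(F\setminus S)$.

In the Yes case, Lemma 2 gives $\max V\ge2-\frac32x$. In the No case, closed facilities are inactive and $\gamma=x^2$, so

$$V(S)\le1-q(S)+s(S)\le1+mx^2\le1+\tfrac x2 .$$

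Since $x<\frac12$, we have $(\frac12+x)(2-\frac32x)>1+\frac x2$. Thus the guarantee $\frac12+x$ separates the two cases, and $x\le2^{1-\frac13\sqrt{\log k}}$.

As $V\le2$, a randomized algorithm with this guarantee exceeds $1+\frac x2$ with constant probability in the Yes case. It never does so in the No case. ■

### Remark

Theorem 1 also holds with metric transportation costs and optional service. Give distance $1$ to links and to pairs $v,d$ with $c_{vd}>0$, and distance $2$ to all other pairs. The profits above then equal the demand $\Pr(X)$ times $\max\{0,\,k+1-\text{length of the route to the client}\}$.

## 3 A $\frac12+2^{-O(\sqrt{\log k})}$ approximation algorithm for the linked k-level UFLP

We use the following relaxation of (1), in which $P$ ranges over the linked routes. For two levels, formulations of this kind are studied in [1].

$$\begin{aligned}
\max\quad&\sum_{d}\sum_Pc_{Pd}\,x_{Pd}+\sum_vf_v(1-y_v)\\
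\text{s.t.}\quad&\sum_Px_{Pd}\le1&&\text{for each }d\in D,\\
&\sum_{P\ni v}x_{Pd}\le y_v&&\text{for each }d\in D,\ v\in F,\\
&x\ge0,\quad0\le y\le1 .
\end{aligned}$$

For each client, $x$ is a flow through the network, and its profit depends only on the amounts that reach $F_k$. The program can therefore be solved in polynomial time using variables on the links. Let $(\tilde x,\tilde y)$ be an optimal solution and $V_{LP}$ its value.

For $k\ge2$ set

$$m=\left\lceil\sqrt{\log k}\right\rceil,\qquad T=2^m,\qquad R=32m\,2^m,\qquad\eta=\frac1{8mRT^2},\qquad N=\frac T{\eta^2}.$$

Note that $T^m\ge k$ and $\eta=2^{-3m-8}/m^2$. Add a root $r$ on level $0$, linked to all of $F_1$.

### The Algorithm

The core is a recursive procedure $\mathrm{ROUND}_i(I,A,K)$, for $0\le i\le m$. Its input consists of

- an interval $I$ of at most $T^i$ levels, whose facilities form the set $F_I$;
- a set $A$ of active facilities on the level preceding $I$;
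- a set $K\subseteq F_I$ of facilities that it may choose to close.

Its output is a set $S\subseteq F_I$.

For $i=0$ there is a single level. Take all facilities that have a link from $A$. Discard each one that lies in $K$ independently with probability $\eta$, and return the rest.

For $i\ge1$, split $I$ into at most $T$ consecutive intervals $I_1,I_2,\dots$ of at most $T^{i-1}$ levels each. Start $N$ *runs*, with $A^1=\dots=A^N=A$. For $b=1,2,\dots$ perform the following stage.

1. Call $v\in F_{I_b}$ *lost* in run $n$ if the network has no path from $A^n$ to $v$. Let $K_b$ be the set of facilities in $K\cap F_{I_b}$ that are lost in fewer than $\eta N$ runs.
2. Independently for each $n$, compute $S^n_b=\mathrm{ROUND}_{i-1}(I_b,A^n,K_b)$.
3. Replace each $A^n$ by the part of $S_b^n$ on the last level of $I_b$.

After the last stage, choose $n$ uniformly at random and return $\bigcup_bS^n_b$.

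The algorithm computes

$$S=\mathrm{ROUND}_m(\{1,\dots,k\},\{r\},K),\qquad K=\{v:\tilde y_v\le1/R\},$$

and outputs the best of $S$, $F$ and $\emptyset$. Each facility and link is processed $O(mN^m)$ times, and $N^m=2^{O(m^2)}=k^{O(1)}$. So the running time is polynomial even when $k$ is part of the input.

The first lemma shows that the runs keep the probability of closing a facility near $\eta$, however long the interval is.

**Lemma 3** *For every input, $S=\mathrm{ROUND}_i(I,A,K)$ has the following properties.*

*(a) Every $v\in S$ has a link from $A\cup S$. Every $v\in F_I\setminus K$ that has a link from $A\cup S$ lies in $S$.*

*(b) If $v\in K$, then $\Pr(v\notin S)\ge\eta$.*

*(c) If there is a path from $A$ to $v\in F_I$, then $\Pr(v\notin S)\le(2i+1)\eta$.*

### Proof

All three claims are clear for $i=0$. Let $i\ge1$. Part (a) follows by induction, because $K_b\subseteq K$.

For (b), let $v\in K\cap F_{I_b}$ and condition on everything before stage $b$. If $v\in K_b$, then by induction each run omits $v$ with probability at least $\eta$. Otherwise $v$ is lost in at least $\eta N$ runs, and by (a) all these runs omit it.

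For (c), fix a path $P$ from $v_0\in A$ to $v$, and consider the stages up to the one containing $v$. Let $v_b$ be the last facility of $P$ in $F_{I_b}$. Let $X_b$ be the fraction of runs with $v_b\notin S_b^n$, and put $X_0=0$. Condition on everything before stage $b$.

*Case 1. $P$ avoids $K_b$.* By (a), every run that contains $v_{b-1}$ also contains $v_b$. Hence $X_b\le X_{b-1}$. Put $\xi_b=0$.

*Case 2. $P$ meets $K_b$.* Let $w$ be the last facility of $P$ in $K_b$, and let $Y_b$ be the fraction of runs that omit $w$. By (a), $X_b\le Y_b$. The facility $w$ is lost in fewer than $\eta N$ runs. By induction, each other run omits it with probability at most $(2i-1)\eta$. So $Y_b$ is an average of $N$ conditionally independent indicators, with conditional mean at most $2i\eta$. Let $\xi_b$ be its deviation from this mean. Then $X_b\le2i\eta+\xi_b$.

In both cases the conditional expectation of $\xi_b^2$ is at most $1/N$. Together the cases show that every $X_b$ is at most $2i\eta+\max_{b'}|\xi_{b'}|$. Finally,

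$$\mathbb E\max_b|\xi_b|\le\Big(\sum_b\mathbb E\,\xi_b^2\Big)^{1/2}\le\sqrt{T/N}=\eta .$$

Since $\Pr(v\notin S)$ is the expectation of the last $X_b$, this proves (c). ■

Part (c) alone would let us lose clients as fast as we save costs. The next lemma shows that a client whose flow is spread out is lost far less often.

**Lemma 4** *Give nonnegative weights of total at most $1$ to the paths from $A$ to the last level of $I$. Suppose that the paths through any one facility of $K$ have total weight at most $1/R$. Let $L$ be the weight of the paths whose last facility is not in $\mathrm{ROUND}_i(I,A,K)$. Then*

$$\mathbb E\exp\big(RL/2^i\big)\le2 .$$

### Proof

Let $i=0$, and let $\varphi_v$ be the weight of the paths ending in $v$. Using $e^t-1\le2t$ on $[0,1]$, we get

$$\mathbb E\,e^{RL}=\prod_{v\in K}\big(1+\eta(e^{R\varphi_v}-1)\big)\le e^{2\eta R}\le2 .$$

Let $i\ge1$, put $\lambda=R/2^{i-1}$, and fix a run $n$. Consider the paths that meet $A^n$ at the start of stage $b$. Let $L_b$ be the weight of those among them whose facility on the last level of $I_b$ is not in $S^n_b$. Every path starts in $A$, so the value of $L$ for run $n$ is at most $\sum_bL_b$.

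Write $\mathbb E_b$ for expectation given everything before stage $b$. Restrict the paths that meet $A^n$ to their parts from $A^n$ to the end of $I_b$. They satisfy the hypothesis of the lemma for the call $\mathrm{ROUND}_{i-1}(I_b,A^n,K_b)$. Induction and Lemma 3(c) therefore give

$$\mathbb E_b\,e^{\lambda L_b}\le2,\qquad\mathbb E_bL_b\le2m\eta .$$

For $t\ge0$ we have $e^t-1\le\min\{1,t\}\,e^t\le\sqrt t\,e^t$. Taking $t=\lambda L_b/2$ and applying the Cauchy–Schwarz inequality,

$$\mathbb E_b\,e^{\lambda L_b/2}-1\le\Big(\frac\lambda2\,\mathbb E_bL_b\Big)^{1/2}\big(\mathbb E_b\,e^{\lambda L_b}\big)^{1/2}\le\sqrt{2mR\eta}=\frac1{2T}.$$

There are at most $T$ stages, so

$$\mathbb E\exp\Big(\frac\lambda2\sum_bL_b\Big)\le\Big(1+\frac1{2T}\Big)^T<2 .$$

Averaging over $n$ completes the proof. ■

**Theorem 2** *For every instance of the linked $k$-level UFLP with $k\ge2$, and with $m=\lceil\sqrt{\log k}\rceil$, the output of the algorithm has expected value at least*

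$$\Big(\frac12+\frac{2^{-3m-13}}{m^2}\Big)V_{LP}.$$

### Proof

Put $\delta=\eta/8$. The claimed guarantee is $\frac12+\frac\delta4$. Write $V_{LP}=\Pi+Q$, where

$$\Pi=\sum_{d,P}c_{Pd}\tilde x_{Pd},\qquad Q=\sum_vf_v(1-\tilde y_v).$$

Let $W_d$ be the profit of client $d$ when everything is open. Put $W=\sum_dW_d=V(F)$ and $\Phi=f(F)=V(\emptyset)$. Then $\Pi\le W$ and $Q\le\Phi$.

We first bound the profit of the rounded set $S$. All its facilities are active, by Lemma 3(a). For $0\le\theta<W_d$, give weight $\tilde x_{Pd}$ to each linked route with $c_{Pd}>\theta$, extended back to $r$. Let $t_d(\theta)\le1$ be the total weight. By the definition of $K$, these weights satisfy the hypothesis of Lemma 4.

If $S$ contains the last facility of one of these routes, then $d$ yields more than $\theta$. Otherwise $L=t_d(\theta)$. When $t_d(\theta)\ge\frac12$, Markov's inequality bounds the probability of the latter event by

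$$2\exp(-R/2^{m+1})=2e^{-16m}\le\delta .$$

Here we used $e^{16m}\ge4096\,m^2\,8^m$. It follows that

$$\Pr(d\text{ yields more than }\theta)\ge2t_d(\theta)-1-\delta ,$$

which also holds when $t_d(\theta)<\frac12$, since the right side is then negative. Integrating over $\theta$ and summing over $d$ shows that the expected profit is at least $2\Pi-(1+\delta)W$.

Next we bound the cost saved. We have $f(F\setminus K)\le R\sum_vf_v\tilde y_v=R(\Phi-Q)$. With Lemma 3(b), this gives

$$\mathbb E\,V(S)\ge2\Pi-(1+\delta)W+\eta\big(\Phi-R(\Phi-Q)\big).\tag{2}$$

Let $M=\max\{W,\Phi\}$.

*Case 1. $V_{LP}\le(2-\delta)M$.* The better of $F$ and $\emptyset$ has value

$$M\ge\frac{V_{LP}}{2-\delta}\ge\Big(\frac12+\frac\delta4\Big)V_{LP}.$$

*Case 2. $V_{LP}>(2-\delta)M$.* Now both $\Pi$ and $Q$ are at least $(1-\delta)M$. In particular $\Phi\ge(1-\delta)M$ and $\Phi-Q\le\delta M$. Since $(R+1)\delta\le\frac18$, inequality (2) gives

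$$\mathbb E\,V(S)\ge\big(1-3\delta+\eta(1-\delta-R\delta)\big)M\ge\Big(1+\frac\eta2\Big)M .$$

As $V_{LP}\le2M$, this is at least $(\frac12+\frac\eta4)V_{LP}$. ■

### Remark

Set-up costs on the links can be allowed, provided they are included in $C_R$. Replacing each link by a facility gives a linked instance with $2k-1$ levels. Costs charged to each client for transport between levels are not covered by Theorem 2. Its proof needs all linked routes to the same facility to be equally profitable.

## 4 An optimal algorithm for arbitrary profits and a fixed number of levels

In this section $k$ is fixed and the profits $c_{Pd}$ are arbitrary. We start from the reformulation used in [2, 5]. For a client $d$, list all routes as $P_1,P_2,\dots$ by nonincreasing profit. For each index $j$ except the last, form the *clause* $\{P_1,\dots,P_j\}$ with weight $c_{P_jd}-c_{P_{j+1}d}$. A set $S$ *satisfies* a clause if it contains one of its members. For every $S$ that meets all levels,

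$$V(S)=\text{weight of the clauses satisfied by }S\;+\;f(F\setminus S).\tag{3}$$

We use the following result of Raghavendra [13] and of Raghavendra and Steurer [14].

> Let $\Lambda$ be a finite set of satisfiable predicates over a finite domain. Let $\gamma(\Lambda)$ be the infimum, over weighted instances of MAX CSP$(\Lambda)$, of the optimum divided by the value of the basic semidefinite relaxation. For every $\varepsilon>0$ there is a randomized algorithm with guarantee $\gamma(\Lambda)-\varepsilon$. Under the Unique Games Conjecture, the guarantee $\gamma(\Lambda)+\varepsilon$ is NP-hard to achieve.

This does not apply directly to (3), because a clause may involve arbitrarily many facilities. We shorten the clauses by replacing sunflowers with their kernels, as in Razborov's approximation method [16]. A *partial route* is a subset of a route.

**Lemma 5** *For every $\varepsilon\in(0,\frac12]$ there is a number $B=B(k,\varepsilon)$ with the following property. From a clause $\mathcal I$ one can compute in polynomial time a family $\mathcal I'$ of at most $B$ partial routes such that:*

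*(a) every set that satisfies $\mathcal I$ satisfies $\mathcal I'$;*

*(b) if $S$ satisfies $\mathcal I'$ and $Z$ contains each facility independently with probability $\varepsilon$, then $S\cup Z$ satisfies $\mathcal I$ with probability at least $1-\varepsilon$.*

### Proof

Let $p=\lceil(k/\varepsilon)^k\ln(k/\varepsilon)\rceil\ge2$. A *sunflower* is a collection of $p$ distinct sets of equal size whose pairwise intersections all equal one set, its *kernel*. Starting from $\mathcal I$, replace a sunflower by its kernel for as long as one exists. Each step shrinks the family and takes polynomial time, since $p$ is fixed.

By the Erdős–Rado lemma [7], the final family $\mathcal I'$ has at most $s!\,(p-1)^s$ members of each size $s\le k$. This gives $B$, and (a) is immediate.

For (b), we may assume that $Z$ contains the union of $k$ independent random sets $Z_1,\dots,Z_k$, each containing every facility independently with probability $\varepsilon/k$. Add them to $S$ one at a time.

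Suppose that the current set contains a partial route $J\notin\mathcal I$ that appeared during the process. Then $J$ is the kernel of $p$ larger sets that also appeared, and their parts outside $J$ are disjoint. The next $Z_j$ completes one of them, except with probability at most $(1-(\varepsilon/k)^k)^p\le\varepsilon/k$. After at most $k$ successful steps we reach a member of $\mathcal I$. ■

Consider variables with values in $\{0,1\}^k$. Let $\Lambda_B$ consist of two kinds of predicates:

- the predicates "bit $t$ of the variable is $0$";
- the disjunctions of between $1$ and $B$ nonempty conjunctions of unnegated bits, where the bits within a conjunction have distinct positions $t$.

These predicates have at most $kB$ arguments, so $\Lambda_B$ is finite. Put $\alpha_k=\inf_B\gamma(\Lambda_B)$.

**Theorem 3** *For every fixed $k$ and $\varepsilon>0$, the $k$-level UFLP has a randomized algorithm with guarantee $\alpha_k-\varepsilon$. Under the Unique Games Conjecture, the guarantee $\alpha_k+\varepsilon$ is NP-hard to achieve.*

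### Proof

We first remove the requirement that $S$ meets every level. Try each route $P^*$, delete the costs of its facilities from (3), and add $P^*$ to the solution found. The objective is unchanged on sets that contain $P^*$, and adding $P^*$ never decreases the modified objective. Some choice of $P^*$ lies in an optimal solution. It therefore suffices to maximize a function $V$ of the form (3) over all sets.

Replace every clause $\mathcal I$ by $\mathcal I'$ and call the new objective $V'$. By Lemma 5, every $S$ satisfies

$$V'(S)\ge V(S),\qquad\mathbb E\,V(S\cup Z)\ge(1-\varepsilon)V'(S).$$

Clauses containing the empty set add a nonnegative constant to $V'$. This can only improve a guarantee, so we set them aside. Represent each $v\in F_t$ by bit $t$ of its own variable. The rest of $V'$ is then an instance of MAX CSP$(\Lambda_B)$. Approximating it and adding $Z$ gives a guarantee of at least $(1-\varepsilon)(\alpha_k-\varepsilon)\ge\alpha_k-2\varepsilon$. Rescaling $\varepsilon$ proves the first claim.

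Conversely, choose $B$ with $\gamma(\Lambda_B)\le\alpha_k+\varepsilon/2$, and take an instance of MAX CSP$(\Lambda_B)$. Make bit $t$ of each variable a facility on level $t$. Its cost is the total weight of the constraints that ask for this bit to be $0$. Add one more free facility to each level. For each disjunction, create a client whose profit is the weight of the disjunction on routes that contain one of its conjunctions, and $0$ on all other routes.

Every client has minimum profit $0$, attained on the route formed by the added facilities. These facilities may be assumed open, and then $V$ equals the weight of the satisfied constraints. So a guarantee of $\alpha_k+\varepsilon$ would give a guarantee of $\gamma(\Lambda_B)+\varepsilon/2$ for MAX CSP$(\Lambda_B)$. ■
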